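# Prophet Inequalities for Online Data Poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online poisoning attacks are benchmarked against a clairvoyant attacker who sees the whole data stream in advance. We ask how much budget an online attacker needs to reproduce a clairvoyant attack exactly, when nothing is assumed about the learner's loss, step size or dimension. For finite data spaces we find the exact worst-case answer. On fair bits, imitating a clairvoyant attacker who flips 1% of the data can require flipping 16.6%, and never more. For Euclidean data and learners with noise level $\sigma$, a constant multiple of the budget suffices if and only if the data distribution satisfies Talagrand's transport inequality. If its Talagrand constant is $s^2$ and $\kappa=s/\sigma$, the best multiple lies between $\kappa^2$ and $\frac14(\kappa+\sqrt{\kappa^2+4})^2<\kappa^2+2$, and the upper value is attained.

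## 1 Problem Statement

A defender who analyzes data poisoning must decide what the attacker knows. Zhang, Zhu and Lessard [1] introduced a model in which the attacker perturbs each training item without seeing later ones. In their experiments, such attackers nearly match a clairvoyant attacker who sees the entire stream. Their theory bounds a different quantity, the loss from not knowing the data distribution. It leaves open whether a guarantee against online attackers says anything about an attacker who can read ahead.

This paper determines the worst-case exchange rate between the two attackers' budgets. Such a rate exists because of a special feature of the model in [1]: clean data affects the learner only through the attacker. Any information about future data in the learner's state must therefore have been put there by earlier perturbations, which cost budget.

As in [1], an ***environment*** draws i.i.d. points $z_0,z_1,\ldots$ from a distribution $P$ on $\mathcal Z$. An ***attacker*** replaces $z_t$ by $a_t\in\mathcal Z$. A ***victim*** starts from a fixed $\theta_0\in\Theta$ and updates
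$$\theta_{t+1}\sim f(\cdot\mid\theta_t,a_t),$$
using fresh randomness if it is randomized. The spaces are Polish and all maps are measurable.

- **Knowledge.** The attacker knows $f$ and $P$, has a private random seed, and sees $\theta_{0:t}$ before choosing $a_t$. An **online** attacker also sees $z_{0:t}$. A **clairvoyant** attacker sees all of $z_{0:\infty}$. Neither sees the victim's future randomness.
- **Actions.** Replacing $z$ by $a$ costs $c(z,a)$, where $c\ge0$ is continuous and $c(z,z)=0$. This is $g_{\rm per}$ in [1].
- **Goal.** The attacker wants to keep a nefarious cost $g_{\rm nef}(\theta_t)\ge0$ small.

## 2 Related Work

Clairvoyant attacks on online gradient descent appear in [2], and [1] compares online attacks with them numerically. Bose et al. [3] certify learners against online attackers in a contamination model, with added noise as one defense.

Comparisons between online and clairvoyant decisions are known as **prophet inequalities** [4]. For Markov decision processes, Merlis et al. [5] bound the value of reward lookahead in terms of the horizon and the numbers of states and actions. Our bounds do not depend on the horizon or on the victim's state space.

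The closest results concern **online transport**. Coupling one coordinate at a time goes back to Marton [6] and Talagrand [7]; see [8] for its causal form. Those inequalities bound the online cost by the relative entropy of the output stream, which can be infinite even for a cheap attack. Beigi et al. [9] prove that stepwise coupling is the optimal online transport from a product law, and we use this coupling. They also show that, under Hamming cost, it can be $n$ times as expensive as offline transport on $n$ coordinates. Theorem 2 replaces this separation by the exact trade-off curve. Blanchet et al. [10] and Acciaio et al. [11] bound adapted transport by ordinary transport for regular or smoothed laws. They allow dependent data, but their constants depend on the horizon.

The entropy constraint and the block code in Theorem 2 come from work on **implicit communication** by Gossner, Hernández and Neyman [12] and Cuff and Zhao [13]. There, an informed player signals the future to a partner through her actions. We give the partner's role to the victim, and use transport duality to turn the code into a cost that no online attack can avoid.

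Our converse for noisy victims borrows on-off signaling from Verdú [14]. Its use of large deviations parallels Gozlan's characterization of Talagrand's inequality by dimension-free concentration [15].

## 3 An Optimal Control Formulation

Fix a discount factor $\gamma\in(0,1)$ and a weight $\lambda>0$.

- The **budget** of an attack is $B=(1-\gamma)\,\mathbb E\sum_t\gamma^tc(z_t,a_t)$.
- Its **nefarious cost** is $N=(1-\gamma)\,\mathbb E\sum_t\gamma^tg_{\rm nef}(\theta_t)$.
- The **optimal values** $J^{\rm on}$ and $J^{\rm cl}$ are the infima of $\lambda N+B$ over online and clairvoyant attacks. This is the objective of [1], normalized per step.
- One attack **reproduces** another if both give the trajectory $\theta_{0:\infty}$ the same law. They then have the same nefarious cost for every goal at once.

Write $\mathcal T(P,Q)$ for the minimum of $\mathbb E\,c(Z,A)$ over couplings of $Z\sim P$ and $A\sim Q$. For squared Euclidean cost it equals $W_2^2(P,Q)$. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are in nats. Conditional laws are written $P_{A|U}$.

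## 4 An Online Attack via Optimal Transport

Fix a clairvoyant attack, and let $Q_t(\cdot\mid\theta_{0:t})$ be the conditional law of its action $a_t$ given $\theta_{0:t}$. The associated **replay attack** is the following online attack. At time $t$, it takes an optimal coupling of $P$ and $Q_t(\cdot\mid\theta_{0:t})$, and samples $a_t$ from this coupling conditionally on the observed $z_t$.

To analyze it, run the *clairvoyant* attack and draw an independent time $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Set
$$U=(\tau,\theta_{0:\tau}),\qquad Z=z_\tau,\qquad A=a_\tau,\qquad Y=\theta_{\tau+1}.$$
Then $Z\sim P$, and the clairvoyant budget is $\mathbb E\,c(Z,A)$.

**Proposition 1.** *The replay attack reproduces the clairvoyant attack and has budget $\mathbb E\,\mathcal T(P,P_{A|U})$. Moreover,*
$$I(Z;U)\le I(A;Y\mid Z,U).\tag{1}$$

Inequality (1) says that what the victim's history reveals about the next clean point is limited by what the attacker has transmitted to the victim.

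If only $N$ needs to be matched, the replay attack can be replaced by a stationary randomized policy on the state $(\theta_t,z_t)$ of [1], at no extra budget (Appendix A.1).

## 5 Theoretical Analysis

### 5.1 Finite data spaces

For finite $\mathcal Z$, define
$$\Phi(\epsilon)=\max\Big\{\mathbb E\,\mathcal T(P,P_{A|U})\ :\ Z\sim P,\ \ \mathbb E\,c(Z,A)\le\epsilon,\ \ H(Z,A\mid U)\ge H(Z)\Big\}.\tag{2}$$
The maximum is over joint laws of $(U,Z,A)$. It suffices to let $U$ take $|\mathcal Z|+3$ values, so (2) is a finite-dimensional problem.

**Theorem 2.** *Let $\mathcal Z$ be finite.*

*(a) For every victim and every $\gamma$, each clairvoyant attack of budget at most $\epsilon$ is reproduced by an online attack of budget at most $\Phi(\epsilon)$.*

*(b) For all $\epsilon,\delta>0$, there are a deterministic finite-state victim, a $\{0,1\}$-valued $g_{\rm nef}$ and a weight $\lambda$ with the following property. For all $\gamma$ close enough to 1, some clairvoyant attack has $N=0$ and $B\le\epsilon$, while $J^{\rm on}\ge\Phi(\epsilon)-\delta$.*

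*Consequently, the supremum of $J^{\rm on}-J^{\rm cl}$ over all victims, goals, weights and discount factors with $J^{\rm cl}<\infty$ equals $\sup_\epsilon(\Phi(\epsilon)-\epsilon)$.*

For bit flips the curve has a closed form. Let $h$ be binary entropy in bits, with inverse $h^{-1}:[0,1]\to[0,\frac12]$.

**Corollary 3.** *Let $P$ be uniform on $\{0,1\}$ and $c(z,a)=\mathbf 1\{z\ne a\}$. For $\epsilon\le\frac12$,*
$$\Phi(\epsilon)=\tfrac12-h^{-1}\big(1-h(\epsilon)\big).$$
*Thus $\Phi(\epsilon)\sim\sqrt{\frac\epsilon2\ln\frac1\epsilon}$ as $\epsilon\to0$, and the worst-case value of clairvoyance per step is*
$$\sup\,(J^{\rm on}-J^{\rm cl})=\tfrac12-2h^{-1}(\tfrac12)=0.2799\ldots$$

### 5.2 Euclidean data and noisy victims

In Corollary 3 the ratio $\Phi(\epsilon)/\epsilon$ is unbounded. We next determine when noise in the victim gives a bounded ratio. Let $\mathcal Z=\mathbb R^d$ and $c(z,a)=\|a-z\|^2$.

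Call a victim **$\sigma$-noisy** if, for all $\theta,a,a'$,
$$\mathrm{KL}\big(f(\cdot\mid\theta,a)\,\big\|\,f(\cdot\mid\theta,a')\big)\le\frac{\|a-a'\|^2}{2\sigma^2}.\tag{3}$$
Every learner becomes $\sigma$-noisy if it adds $\mathcal N(0,\sigma^2I)$ noise to its inputs.

The **Talagrand constant** of $P$ is the least $s^2$ such that
$$W_2^2(P,Q)\le2s^2\,\mathrm{KL}(Q\|P)\quad\text{for all }Q,\tag{4}$$
with $s=\infty$ if there is none. For a Gaussian, it is the largest eigenvalue of the covariance [7]. Put
$$\kappa=\frac s\sigma,\qquad\rho(\kappa)=\Big(\frac{\kappa+\sqrt{\kappa^2+4}}2\Big)^2 .$$

**Theorem 4.** *Suppose $s<\infty$. Against a $\sigma$-noisy victim, each clairvoyant attack of budget $B$ is reproduced by an online attack of budget at most $\rho(\kappa)B$. In particular,*
$$J^{\rm on}\le\rho(\kappa)\,J^{\rm cl}.$$

For the converse, let $R(P,\sigma)\in[1,\infty]$ be the best constant in $J^{\rm on}\le R\,J^{\rm cl}$ over all $\sigma$-noisy victims, goals, weights and discount factors.

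**Theorem 5.**

*(a) If $P$ is Gaussian with singular covariance, then $R(P,\sigma)=\rho(\kappa)$. Attacks that look only one step ahead already force this constant.*

*(b) For every $P$, we have $R(P,\sigma)\ge\kappa^2$.*

*(c) For deterministic victims no finite constant works, unless $P$ is a point mass.*

Since $\rho+1/\rho=\kappa^2+2$, the two theorems give, for every distribution,
$$\frac{s^2}{\sigma^2}\ \le\ R(P,\sigma)\ \le\ \frac{s^2}{\sigma^2}+2.$$
So **poisoning of noisy victims obeys a prophet inequality exactly when the data obeys Talagrand's inequality**. The Talagrand constant can even be recovered from the attack problem, as $s^2=\lim_{\sigma\to0}\sigma^2R(P,\sigma)$.

## 6 Examples

**Bit flips.** Corollary 3 gives these worst-case exchange rates.

| Clairvoyant budget | 0.1% | 1% | 5% | 11% |
|---|---|---|---|---|
| Online budget | 6.3% | 16.6% | 30.4% | 39.0% |

**Online soft k-means.** With one centroid and the step size used in [1], the update is $\theta_{t+1}=0.99\,\theta_t+0.01\,a_t$. Take binary data and $\theta_0=\sqrt2$. The coefficient of $\sqrt2$ in $\theta_t$ determines $t$. The rational part then determines $a_{0:t-1}$, since $99/100$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. Hence the nefarious cost of any deterministic victim can be written as a function of this $\theta_t$, and this scalar learner already realizes the worst case in Corollary 3. The resulting goal is very irregular, so there is no conflict with the small gaps that [1] observes for smooth goals.

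**Noisy gradient descent.** Let $\theta_{t+1}=\theta_t-\eta(\nabla\ell(\theta_t,a_t)+\nu\xi_t)$ with standard Gaussian $\xi_t$, and suppose the gradient is $L$-Lipschitz in the data point. Then (3) holds with $\sigma=\nu/L$, for every step size and without convexity. At $\nu=sL$, clairvoyance is worth at most a factor $\rho(1)=2.618\ldots$ in budget, the square of the golden ratio.

**The data streams of [1].** The synthetic stream is $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$. Its negative log-density is a bounded perturbation of a strongly convex function. It therefore satisfies a log-Sobolev inequality and hence (4) [16, Chapters 21–22], so $R$ is finite.

The real-data streams have finite support. Moving mass $t$ between two atoms gives $W_2^2=\Omega(t)$ and $\mathrm{KL}=O(t^2)$. Thus $R=\infty$ at every noise level for such a distribution on $\mathbb R^d$.

## 7 Conclusion

We found the exact worst-case budget needed to reproduce clairvoyant poisoning on finite data spaces. For noisy victims on Euclidean data, we characterized when a constant factor suffices and found the best factor in terms of $s/\sigma$. Guarantees against online attackers therefore transfer to clairvoyant ones at a known rate.

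The replay attack knows $P$ and need not be efficient, and our lower bounds use specially designed goals. For a given $P$ outside Theorem 5(a), we determine $R(P,\sigma)$ only to within an additive 2.

## Appendix

We use two standard facts. First, optimal couplings can be chosen measurably in their marginals [16, Corollary 5.22]. Second, Kantorovich duality [16, Theorem 5.10] gives
$$\mathcal T(P,Q)=\sup_\psi\big(\mathbb E_P\psi^c-\mathbb E_Q\psi\big),\qquad\psi^c(z)=\inf_a\{c(z,a)+\psi(a)\},\tag{5}$$
with the supremum over bounded continuous $\psi$. Bounded Lipschitz $\psi$ suffice, by monotone approximation from above. On a finite space the supremum is attained. Adding a constant to $\psi$ does not change the objective.

### A.1 Proof of Proposition 1

Under the replay attack, $z_t$ is independent of $\theta_{0:t}$, so $a_t$ has conditional law $Q_t(\cdot\mid\theta_{0:t})$. Under both attacks, the conditional law of $\theta_{t+1}$ given $\theta_{0:t}$ is therefore $\int f(\cdot\mid\theta_t,a)\,Q_t(da\mid\theta_{0:t})$. By induction the trajectory laws agree. The budget formula follows because each coupling is optimal.

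For (1), consider the clairvoyant attack. Fix $T$ and put $S_t=I(z_{t:T};\theta_{0:t})$, so that $S_0=S_{T+1}=0$. The chain rule and independence of the clean data give
$$S_t=I(z_t;\theta_{0:t})+I(z_{t+1:T};\theta_{0:t},z_t).$$
Also,
$$\begin{aligned}S_{t+1}&\le I(z_{t+1:T};\theta_{0:t},z_t)+I(z_{t+1:T};\theta_{t+1}\mid\theta_{0:t},z_t)\\&\le I(z_{t+1:T};\theta_{0:t},z_t)+I(a_t;\theta_{t+1}\mid\theta_{0:t},z_t).\end{aligned}$$
The last step is data processing: given $(\theta_{0:t},z_t,a_t)$, the next state is independent of the future data. Hence
$$S_{t+1}+I(z_t;\theta_{0:t})\le S_t+I(a_t;\theta_{t+1}\mid\theta_{0:t},z_t).$$
Induction on $t$, which needs no subtraction of possibly infinite terms, yields
$$\sum_{t\le T}I(z_t;\theta_{0:t})\le\sum_{t\le T}I(a_t;\theta_{t+1}\mid\theta_{0:t},z_t).$$
Multiply by $(1-\gamma)^2\gamma^T$ and sum over $T$. Time $t$ receives weight $\Pr(\tau=t)$. Since $Z$ is independent of $\tau$, the result is (1). ∎

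*The stationary version.* Let $\mu$ be the law of $\theta_\tau$, let $Q_\theta$ be the law of $A$ given $\theta_\tau=\theta$, and put $\Gamma(\theta,\cdot)=\int f(\cdot\mid\theta,a)Q_\theta(da)$. Then $\mu=(1-\gamma)\delta_{\theta_0}+\gamma\mu\Gamma$, so $\mu=(1-\gamma)\sum_t\gamma^t\delta_{\theta_0}\Gamma^t$. This is the discounted state distribution of the policy that optimally couples $P$ with $Q_{\theta_t}$, so that policy has the same $N$. Its budget is $\mathbb E\,\mathcal T(P,Q_{\theta_\tau})$, which is at most $\mathbb E\,\mathcal T(P,P_{A|U})$ by convexity of $\mathcal T(P,\cdot)$.

### A.2 Proof of Theorem 2

The objective and constraints in (2) involve averages of $|\mathcal Z|+2$ continuous functions of $P_{Z,A|U}$. By Carathéodory's theorem, any $U$ can be replaced by one with at most $|\mathcal Z|+3$ values. By compactness, the maximum is attained.

**Part (a).** By (1), $I(Z;U)\le H(A\mid Z,U)$, which is the entropy constraint in (2). The triple in Proposition 1 is therefore feasible, and the replay budget is at most $\Phi(\epsilon)$.

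**Part (b).** We may assume $|\mathcal Z|\ge2$. Start with an optimal triple with finite $U$. With a small probability use $A=Z$ instead, and with a much smaller probability use a uniform $A$ independent of $Z$. Let $U$ record the choice. The first alternative has cost zero and meets the entropy constraint with equality. The second meets it strictly. We obtain a law $\pi$ with
$$\mathbb E\,c(Z,A)<\epsilon,\qquad H(A\mid Z,U)>I(Z;U),\qquad\mathbb E\,\mathcal T(P,\pi_{A|U})>\Phi(\epsilon)-\delta.\tag{6}$$

Discard values of $U$ with probability zero. Choose laws $\pi^n\to\pi$ whose probabilities are multiples of $1/n$. Let $\mathcal U_n$ and $\mathcal Z_n$ be the sets of length-$n$ words with empirical laws $\pi^n_U$ and $\pi^n_Z$. Say that a tuple of words *matches* if its joint empirical law is the corresponding marginal of $\pi^n$.

*The code.* For large $n$ there is a map $G:\mathcal Z^n\to\mathcal U_n$ with this property:

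> For every matching $(\mathbf u,\mathbf z)$ and every $\mathbf z'\in\mathcal Z_n$, there is a word $\mathbf a$ such that both $(\mathbf u,\mathbf z,\mathbf a)$ and $(G(\mathbf a),\mathbf z')$ match.

To see this, choose the values of $G$ independently and uniformly, and fix $(\mathbf u,\mathbf z,\mathbf z')$. By Stirling's formula, $e^{nH(A|Z,U)+o(n)}$ words $\mathbf a$ meet the first requirement. Each meets the second independently, with probability $e^{-nI(Z;U)+o(n)}$. These quantities do not depend on the fixed words. By (6), all candidates fail with doubly exponentially small probability. A union bound over the exponentially many triples proves the claim.

*The victim.* It reads blocks of length $n$ and holds a key $\mathbf u\in\mathcal U_n$. After reading a block $\mathbf a$, it raises a flag for one step if $(\mathbf u,\mathbf a)$ does not match. In either case it replaces the key by $G(\mathbf a)$. The cost $g_{\rm nef}$ is the flag.

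*The clairvoyant attack.* For $j\ge1$, let $\hat{\mathbf z}^j\in\mathcal Z_n$ be nearest in Hamming distance to clean block $j$. The expected distance is $o(n)$ by the law of large numbers. Let $\hat{\mathbf z}^0$ be any word matching the initial key.

In block $j$, play the word that the code supplies for the current key, $\hat{\mathbf z}^j$ and $\hat{\mathbf z}^{j+1}$. The next key then matches $\hat{\mathbf z}^{j+1}$, so the construction continues, and no flag is ever raised. Each block $j\ge1$ has expected cost at most $n\,\mathbb E_{\pi^n}c+o(n)$. For large $n$ this is at most $n\epsilon'$ for some $\epsilon'<\epsilon$. Thus
$$B\le(1-\gamma)\,n\max c+\frac{(1-\gamma)n}{1-\gamma^n}\,\epsilon',$$
which tends to $\epsilon'$ as $\gamma\to1$.

*Online attacks.* By (5), for each letter $u$ there is a function $\psi_u$ with
$$\mathbb E_{\pi^n_{A|u}}\psi_u=0,\qquad\mathbb E_P\psi_u^c=\mathcal T(P,\pi^n_{A|u}).$$
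Let $u_t$ be the key letter at the position read at time $t$. Under an online attack, $z_t$ is independent of the current key. Since every key lies in $\mathcal U_n$, summing over a block gives
$$\mathbb E\sum_t\big[c(z_t,a_t)+\psi_{u_t}(a_t)\big]\ge\mathbb E\sum_t\psi^c_{u_t}(z_t)=n\Delta_n,\qquad\Delta_n:=\sum_u\pi^n_U(u)\,\mathcal T(P,\pi^n_{A|u}).$$
The sum $\sum_t\psi_{u_t}(a_t)$ vanishes when no flag is raised. With $\lambda=1+n\max_{u,a}|\psi_u(a)|$, it is thus always at most $\lambda$ times the flag. So each block, together with its flag, costs at least $n\Delta_n$ in expectation. All costs are nonnegative, and those of block $j$ are paid by time $(j+1)n$. Hence
$$J^{\rm on}\ge\frac{(1-\gamma)n\gamma^n}{1-\gamma^n}\,\Delta_n,$$
which tends to $\Delta_n$ as $\gamma\to1$. By (6) and continuity, $\Delta_n>\Phi(\epsilon)-\delta$ for large $n$.

For the last assertion, (a) gives $J^{\rm on}\le\lambda N+\Phi(B)$ for every clairvoyant attack, and (b) gives the matching lower bound. ∎

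### A.3 Proof of Corollary 3

Put $p=\mathbb E\min\{P_{A|U}(0),P_{A|U}(1)\}$. The objective in (2) equals $\frac12-p$. With entropies in bits, feasibility and concavity of $h$ give
$$1\le H(Z,A\mid U)\le H(A\mid U)+H(Z\oplus A)\le h(p)+h(\epsilon).$$
So $p\ge h^{-1}(1-h(\epsilon))$. Equality is attained by a fair bit $U$, with $A=U\oplus\mathrm{Ber}(p)$ and $Z=A\oplus\mathrm{Ber}(\epsilon)$ for independent flips.

The asymptotic form follows from $1-h(\frac12-x)\sim2x^2/\ln2$. Finally, $h(p)+h(\epsilon)=1$ implies $p+\epsilon\ge2h^{-1}(\frac12)$ by concavity, with equality at $p=\epsilon$. Budgets above $\frac12$ contribute no gap, because $\Phi\le\frac12$. ∎

### A.4 Proof of Theorem 4

Assume $B<\infty$, and define
$$\bar A=Z+\mathbb E[A-Z\mid Z,U],\qquad v=\mathbb E\|A-\bar A\|^2,\qquad m=\mathbb E\|\bar A-Z\|^2 .$$
Then $B=v+m$. Mutual information is at most the average relative entropy to any fixed output law. Given $(Z,U)$, take that law to be $f(\cdot\mid\theta_\tau,\bar A)$. By (1) and (3),
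$$\mathbb E\,\mathrm{KL}(P_{Z|U}\|P)=I(Z;U)\le I(A;Y\mid Z,U)\le\frac v{2\sigma^2}.$$

By (4), we can construct $Z'$ with conditional law $P$ given $U$ and with $\mathbb E\|Z-Z'\|^2\le\kappa^2v$. Draw it independently of $A$ given $(Z,U)$. Then $A-\bar A$ is orthogonal to $\bar A-Z'$ in $L^2$. Given $U$, the pair $(Z',A)$ couples $P$ with $P_{A|U}$. The replay budget is therefore at most
$$\mathbb E\|A-Z'\|^2=v+\mathbb E\|\bar A-Z'\|^2\le v+(\sqrt m+\kappa\sqrt v)^2.\tag{7}$$

The right side is the quadratic form of $\begin{pmatrix}1+\kappa^2&\kappa\\\kappa&1\end{pmatrix}$ at $(\sqrt v,\sqrt m)$. The largest eigenvalue of this matrix is $\rho(\kappa)$, so the replay budget is at most $\rho(\kappa)B$. Since $N\ge0$ is unchanged and $\rho\ge1$, we also get $J^{\rm on}\le\rho(\kappa)J^{\rm cl}$. ∎

### A.5 Proof of Theorem 5

We first reduce the problem to a single finite episode. In an *episode* of length $T$, the victim records
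$$y_t=b_t(a_t)+\sigma\xi_t,\qquad t=0,\ldots,T-1,$$
where each $b_t:\mathbb R^d\to\mathbb R$ is 1-Lipschitz and the $\xi_t$ are independent standard Gaussians. Such a victim is $\sigma$-noisy, and is deterministic if $\sigma=0$.

Let $C=\sum_{t<T}\|a_t-z_t\|^2$. A *score* is a function $F(y_{0:T-1})$ such that $\mathbb E|F|$ is at most a fixed multiple of $1+\mathbb EC$ under every attack.

**Lemma 6.** *Let $D,\Delta>0$. Suppose some clairvoyant attack on an episode has $\mathbb EF=0$ and $\mathbb EC\le D$, while every online attack with $\mathbb EC<\infty$ has $\mathbb E[C+F]\ge\Delta$. Then $R(P,\sigma)\ge\Delta/D$. If $\sigma=0$, the same bound holds for deterministic victims.*

*Proof.* Let the victim record $k$ episodes and then enter an absorbing state. Take $\lambda=1$. Let $g_{\rm nef}$ equal $(F_1+\cdots+F_k)_+$ at time $kT$, and zero at all other times.

Repeating the clairvoyant attack makes the $F_i$ i.i.d. with mean zero. The $L^1$ law of large numbers gives $J^{\rm cl}\le(1-\gamma)(kD+o(k))$.

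Given everything before episode $i$, an online attack acts as an online attack on that episode. If its budget is finite, then $\mathbb E[C_i+F_i]\ge\Delta$. Since $x_+\ge x$ and all actual costs are nonnegative, $J^{\rm on}\ge(1-\gamma)\gamma^{kT}k\Delta$. Let $\gamma\to1$ and then $k\to\infty$. ∎

**Part (a).** We may assume that $P=\mathcal N(0,\Sigma)$ and $s>0$. Choose unit vectors with $\Sigma e=s^2e$ and $\Sigma e'=0$. Use the two-step episode
$$y_0=\langle e',a_0\rangle+\sigma\xi_0,\qquad y_1=\langle e,a_1\rangle+\sigma\xi_1.$$
For $\alpha,\beta>0$, the clairvoyant attacker plays
$$a_0=z_0+\alpha\langle e,z_1\rangle e',\qquad a_1=z_1+\beta y_0e.$$
Put $v=\alpha^2s^2$, $V=v+\sigma^2$, $m=\beta^2V$ and $\mu=\beta+\alpha s^2/V$. This attack has $\mathbb EC=v+m$, $\mathbb Ey_0^2=V$ and $\mathbb Ey_0y_1=\mu V$. It therefore gives mean zero to the score
$$F=(1-\mu^2)(V-y_0^2)+2\mu(\mu V-y_0y_1).$$

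Now consider an online attack with $\mathbb EC<\infty$. Since $\langle e',z_0\rangle=0$,
$$\mathbb E\|a_0-z_0\|^2\ge\mathbb Ey_0^2-\sigma^2.$$
Let $q=\langle e,a_1-z_1\rangle$. Both $z_1$ and $\xi_1$ are centered and independent of $y_0$, so $\mathbb Ey_0y_1=\mathbb Ey_0q$. Hence
$$\mathbb E\|a_1-z_1\|^2-2\mu\,\mathbb Ey_0y_1\ge\mathbb E[q^2-2\mu y_0q]\ge-\mu^2\,\mathbb Ey_0^2.$$
When we insert these two bounds into $\mathbb E[C+F]$, the terms in $\mathbb Ey_0^2$ cancel:
$$\mathbb E[C+F]\ge V-\sigma^2+\mu^2V=v+\Big(\sqrt m+\frac s{\sqrt V}\sqrt v\Big)^2.$$

Let $(\sqrt v,\sqrt m)$ tend to zero along the top eigenvector of the form in (7), whose entries are positive. Then $V\to\sigma^2$, and the ratio of this bound to $v+m$ tends to $\rho(\kappa)$. Lemma 6 and Theorem 4 give (a).

**Parts (b) and (c).** Here the clairvoyant attacker pays only to announce a rare event in the future data.

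Assume $P$ is not a point mass. Fix $Q$ with $0<K:=\mathrm{KL}(Q\|P)<\infty$, and numbers $0<w<W_2^2(P,Q)$ and $K'>K$. By (5), there is a bounded $\Lambda$-Lipschitz function $\psi$ with
$$\mathbb E_P\psi^c=0,\qquad\mathbb E_Q\psi<-w.$$

*The rare event.* Let $E_n=\{(z_1,\ldots,z_n):\sum_i\psi(z_i)\le-nw\}$ and $p_n=P^{\otimes n}(E_n)$. The law of large numbers gives $Q^{\otimes n}(E_n)\to1$. Data processing gives $nK\ge Q^{\otimes n}(E_n)\ln(1/p_n)-\ln2$. Therefore
$$e^{-nK'}=o(p_n).\tag{8}$$

*The signal.* Fix $r>0$ and $\delta\in(0,\frac12)$. Let $b(z)\in[0,r]$ be the distance from the first coordinate of $z$ to a grid of spacing $2r$. Shift the grid so that $P(b=r)=0$; all but countably many shifts work. Choose $\alpha>0$ with $P(b\le r-\alpha)\ge1-\delta$.

To *push* $z$ means to move its first coordinate by $\alpha$ away from the nearest grid point if $b(z)\le r-\alpha$, and otherwise to leave it unchanged. A push costs at most $\alpha^2$ and raises the mean of $b$ by at least $(1-\delta)\alpha$.

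*The episode.* The first phase has
$$M=\Big\lceil\frac{2(\sigma^2+r^2)\,nK'}{(1-2\delta)^2\alpha^2}\Big\rceil$$
steps and records $y_t=b(a_t)-\mathbb E_Pb+\sigma\xi_t$. Let $\chi$ be the indicator that these observations sum to at least $M(1-2\delta)\alpha$. If no point is perturbed, Hoeffding's lemma and the Chernoff bound give
$$\Pr(\chi=1)\le\exp\Big(-\frac{M(1-2\delta)^2\alpha^2}{2(\sigma^2+r^2)}\Big)\le e^{-nK'}.$$
If every point is pushed, then $\Pr(\chi=1)\to1$ as $n\to\infty$, by the law of large numbers.

The second phase has $n$ steps and records $y_t=\psi(a_t)/\Lambda+\sigma\xi_t$. Put $X=\chi\Lambda\sum_ty_t$, with the sum over this phase.

*The clairvoyant attack.* If the second-phase data lies in $E_n$, push every first-phase point. Make no other changes. The expected cost is at most $D:=p_nM\alpha^2$. Define $\Delta=-\mathbb EX$ under this attack. Since the clean data of the two phases are independent, (8) gives
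$$\Delta\ge p_n(1-o(1))\,nw-e^{-nK'}n\|\psi\|_\infty=(1-o(1))\,p_nnw.$$
The score $F=\Delta+X$ has mean zero under this attack.

*Online attacks.* At every second-phase time,
$$\|a_t-z_t\|^2+\chi\psi(a_t)\ge\chi\psi^c(z_t).$$
Under an online attack, $z_t$ and $\xi_t$ are independent of $\chi$. Thus $\chi\psi^c(z_t)$ and $\chi\xi_t$ have mean zero. Summing over the phase gives $\mathbb E[C+X]\ge0$, that is, $\mathbb E[C+F]\ge\Delta$.

Lemma 6, with $n\to\infty$, now shows that the best constant is at least
$$\frac{(1-2\delta)^2\,w}{2(\sigma^2+r^2)\,K'}.$$
For $\sigma>0$, let $\delta,r\to0$, $K'\downarrow K$ and $w\uparrow W_2^2(P,Q)$, and take the supremum over $Q$. This gives $R(P,\sigma)\ge s^2/\sigma^2$, which is (b). For $\sigma=0$ the victim is deterministic and the bound diverges as $r\to0$, which is (c). ∎
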